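# Worst-Case Length of Forward and LASSO Searches for GIC Selection in Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Information Criterion (GIC) is often minimized only over the models proposed by forward search or by the order of entry on the LASSO path. We study how many of $P$ predictors these searches take in before they cover the $q$ relevant ones. We assume bounded predictors, success probabilities bounded away from 0 and 1, the Sparse Riesz Condition of sufficient rank, and a sufficiently large sample. Let $b$ be the $\ell_1$ norm of the true coefficient vector and $\beta_{min}$ the smallest magnitude of a relevant coefficient. Apart from a term of order $q\log(2+1/\beta_{min})$, the two lengths are $O(qb^2)$ and $O(qb)$. One nearly orthogonal design attains both orders, for $b$ between a large constant and a small multiple of $\sqrt q$, when $P\ge q^2$ and $n\ge Cq^{10}\log P$. In this range of $n$ and $P$, the worst case is therefore of order $q^2$ for forward search. For LASSO it is of order $q^{3/2}$, provided $\log(1/\beta_{min})=O(\sqrt q)$.

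## 1 Introduction

Let $X$ be a deterministic $n\times(P+1)$ matrix with rows $x_i'$, whose column number 0 consists of ones. The responses $Y_1,\dots,Y_n$ are independent and binary, with
$$\mathcal P(Y_i=1)=p(x_i'\beta_0),\qquad p(t)=1/(1+e^{-t}).$$
A model is a set $s\subseteq\{1,\dots,P\}$, and the intercept is always fitted. The target is $s_0=\{j\ge1:\beta_{0,j}\ne0\}$, of size $q\ge1$.

Szymanowski and Mielniczuk [1], extending [2], study the minimizer of
$$GIC(s)=-2l(\hat\beta(s))+a_n|s|$$
over all models with $|s|\le k_n$. Here $l$ is the loglikelihood and $\hat\beta(s)$ is the maximum likelihood estimator in $s$. A distinctive feature of [1] is that its eigenvalue conditions concern $X'X$ and not the Hessian of $l$. Since the minimizer is too expensive to compute, the experiments in [1] use two shortcuts: predictors are ranked by their time of entry on the LASSO path, and models are built by forward ("semi-exhaustive") search. We ask how far guarantees based on $X'X$ extend to these shortcuts.

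In the linear model, sparse eigenvalue conditions keep such procedures small. LASSO selects $O(q)$ predictors [3], forward regression with a stopping threshold makes $O(q)$ false selections [4], and orthogonal matching pursuit needs $O(q)$ steps [5]. Related bounds for other losses assume restricted strong convexity of the loss itself [6, 7], or that the Hessians at the estimate and at $\beta_0$ are comparable [8]. Superlinear upper bounds for greedy approximation in $L_p$, $1<p<2$, are given in [9]. The rank of the first spurious predictor under Gaussian design is found in [10].

We show that the linear-model picture fails for logistic regression by a power of $q$. In our example all sparse eigenvalues of $X'X/n$ are arbitrarily close to 1, all success probabilities are arbitrarily close to $1/2$, and all relevant coefficients are equal. Nevertheless, forward search selects order $q^2$ spurious predictors before its first relevant one, and LASSO admits order $q^{3/2}$. Exhaustive minimization of GIC succeeds on the same data. We also prove matching upper bounds, under the assumptions of Section 2 and, for LASSO, a mild restriction on the smallest coefficient.

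Section 2 gives the definitions and assumptions. Section 3 contains the upper bounds and then the example. Section 4 discusses the assumptions.

## 2 Preliminaries

Let $P\ge3$ and $L=-l/n$. Write $L(s)$ for the infimum of $L$ over model $s$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_n=\|\cdot\|/\sqrt n$. We write $|\beta|_1$ for the $\ell_1$ norm without the intercept. Put $\sigma^2=p(1-p)$ and
$$b=\|\beta_0\|_1,\qquad \beta_{min}=\min_{j\in s_0}|\beta_{0,j}|,\qquad \omega=\log(2+1/\beta_{min}).$$

*Forward search* starts from $s^{(0)}=\emptyset$. It obtains $s^{(t+1)}$ by adding a new predictor $j$ that minimizes $L(s^{(t)}\cup\{j\})$, or equivalently GIC. Ties are broken arbitrarily.

*LASSO* minimizes $L(\beta)+\lambda|\beta|_1$. Predictor $j$ is active at $\lambda$ if some minimizer has $\beta_j\neq0$. Its entry time $\lambda_j$ is the supremum of such $\lambda$, with $\sup\emptyset=0$.

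The lengths of the two searches are
$$\tau_F=\min\{t:s^{(t)}\supseteq s_0\},\qquad \tau_L=\#\{j:\lambda_j\ge\min_{i\in s_0}\lambda_i\}.$$

Fix an integer $k\ge2q+1$. We use the following assumptions.

- **(A1)** $|x_{ij}|\le M$ and $|x_i'\beta_0|\le B$ for all $i,j$.
- **(A2)** $\|Xz\|_n^2\ge C_1\|z\|^2$ whenever $z$ has at most $k$ nonzero coordinates.
- **(A3)** $\|Xz\|_n^2\le C_2\|z\|^2$ for the same $z$.
- **(A4)** $n\ge Ak\max(k,\beta_{min}^{-2})\log P$.

Assumption (A2) is the left-sided Sparse Riesz Condition (SRC) of [1], and (A3) is its right-sided counterpart. In the upper bounds, $c$ and $C$ denote positive constants depending only on $M,B,C_1$, and on $C_2$ where (A3) is assumed. The constant $A$ is fixed and sufficiently large in terms of the same quantities.

Let $\xi=X'(Y-EY)/n=-\nabla L(\beta_0)$. By Hoeffding's inequality, the event
$$\mathcal E=\{\|\xi\|_\infty\le2M\sqrt{\log P/n}\}$$
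has probability at least $1-1/P$. On $\mathcal E$, (A4) gives
$$\|\xi\|_\infty\le2MA^{-1/2}\min(1/k,\ \beta_{min}/\sqrt k).\tag{1}$$
Finally, put $D(\Delta)=L(\beta_0+\Delta)-L(\beta_0)+\xi'\Delta$.

## 3 Main results

The first lemma records the familiar quadratic-then-linear growth of the logistic loss (cf. [11]).

**Lemma 1** *Under (A1), for every $\Delta$,*
$$D(\Delta)\ge\frac cn\sum_i\min\{(x_i'\Delta)^2,|x_i'\Delta|\}\ge\frac{c\|X\Delta\|_n^2}{1+M\|\Delta\|_1}.\tag{2}$$
*Assume also (A2) and (A4). On $\mathcal E$, if $\Delta$ has at most $k'\le k$ nonzero coordinates and $\|\Delta\|\ge\beta_{min}$, then*
$$L(\beta_0+\Delta)-L(\beta_0)\ge\tfrac12D(\Delta)\ge c\min(\|\Delta\|^2,\ \|\Delta\|/\sqrt{k'}).\tag{3}$$

**Proof**

The $i$-th summand of $nD$ is a convex function of $x_i'\Delta$. It vanishes at zero together with its derivative, and its second derivative is at least $\sigma^2(B+1)$ on $[-1,1]$. Together with $|x_i'\Delta|\le M\|\Delta\|_1$, this gives (2).

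Since $\|\Delta\|_1\le\sqrt{k'}\|\Delta\|$, the second inequality in (3) follows, whatever the value of $\|\Delta\|$. If $\|\Delta\|\ge\beta_{min}$, then (1) bounds $|\xi'\Delta|$ by $2MA^{-1/2}$ times the minimum in (3). This gives the first inequality. □

In particular, on $\mathcal E$ the estimator $\hat\beta(s)$ exists whenever $|s|+q+1\le k$.

**Theorem 1** *Let $K=\lceil Aq(b^2+\min(q,\omega))\rceil$. If (A1), (A2) and (A4) hold with $k\ge2K$, then*
$$\mathcal P(\tau_F\le K)\ge1-1/P.$$

**Proof**

Work on $\mathcal E$ and suppose that $\tau_F>K$. For $t\le K$ let
$$w_t=\sum_{j\in s_0\setminus s^{(t)}}|\beta_{0,j}|,\qquad e_t=L(s^{(t)})-L(\beta_0).$$
The vector $\hat\beta(s^{(t)})-\beta_0$ has at most $2K$ nonzero coordinates and norm at least $\max(\beta_{min},w_t/\sqrt q)$. By (3),
$$e_t\ge c\min(w_t^2/q,\ w_t/\sqrt{qK})>0.\tag{4}$$

For the opposite bound we use the standard greedy recursion, as in [6]. The gradient of $L$ at $\hat\beta(s^{(t)})$ vanishes on the fitted coordinates, so convexity gives $e_t\le w_t\|\nabla L\|_\infty$. Since $\partial_j^2L\le M^2/4$, we obtain
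$$e_{t+1}\le e_t-\frac{2e_t^2}{M^2w_t^2},\qquad\text{hence}\qquad \frac1{e_{t+1}}\ge\frac1{e_t}+\frac2{M^2w_t^2}.$$
As $w_t$ is nonincreasing,
$$e_{t+h}\le M^2w_t^2/(2h)\qquad(t<t+h\le K).\tag{5}$$

Divide $\{0,\dots,K\}$ into intervals according to the integer $i\ge0$ for which $2^{-i-1}b<w_t\le2^{-i}b$. By (4) and (5), interval $i$ has at most $C(q+2^{-i}b\sqrt{qK})$ elements. The number of nonempty intervals is at most $q$. It is also at most $1+\log_2(b/\beta_{min})\le C(b^2+\omega)$. Therefore
$$K\le Cq(b^2+\min(q,\omega))+Cb\sqrt{qK},$$
which is false for large $A$. □

**Theorem 2** *If (A1)–(A4) hold with $k\ge Aq(b+\omega)$, then*
$$\mathcal P(\tau_L\le Aq(b+\omega))\ge1-1/P.$$

**Proof**

Let $\lambda_*=c_*\min(1/q,\beta_{min}/\sqrt q)$, with a small constant $c_*$ chosen below. Work on $\mathcal E$. For large $A$, (1) gives $\|\xi\|_\infty\le\lambda_*/(4M)$ and $\|\xi\|_\infty<\sigma^2(B+1)$. Thus the responses are not all equal, and LASSO solutions exist.

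Take a solution $\hat\beta_\lambda$ with $\lambda\ge\lambda_*$. Put $\Delta=\hat\beta_\lambda-\beta_0$ and $\eta_\lambda=(p(x_i'\hat\beta_\lambda)-p(x_i'\beta_0))_{i\le n}$. The optimality condition is
$$X'\eta_\lambda/n=\xi-\lambda z_\lambda,\qquad z_\lambda\in\partial|\hat\beta_\lambda|_1.\tag{6}$$
With $S=s_0\cup\{0\}$, convexity and $p'\le1/4$ yield
$$\begin{aligned}\max\{D(\Delta),4\|\eta_\lambda\|_n^2\}\le\eta_\lambda'X\Delta/n&\le\xi'\Delta+\lambda(|\beta_0|_1-|\hat\beta_\lambda|_1)\\&\le\tfrac54\lambda\|\Delta_S\|_1-\tfrac34\lambda\|\Delta_{S^c}\|_1.\end{aligned}\tag{7}$$

We have $|\Delta_0|\le M|\Delta|_1+1$. Otherwise all entries of $\eta_\lambda$ would have the same sign and magnitude at least $\sigma^2(B+1)$, contradicting coordinate 0 of (6). The first line of (7) now gives $0\le(2|\Delta|_1+1)/4+2b-|\Delta|_1$. Hence
$$\|\Delta\|_1\le C(b+1).\tag{8}$$

Inequality (7) also gives $\|\Delta\|_1\le4\sqrt q\|\Delta\|$. As in [12], split $\Delta$ into blocks of $k$ coordinates in decreasing order of magnitude. The norms of the blocks after the first sum to at most $\|\Delta\|_1/\sqrt k$, so
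$$\|X\Delta\|_n\ge\sqrt{C_1}\|\Delta\|-2\sqrt{C_2/k}\,\|\Delta\|_1\ge\tfrac12\sqrt{C_1}\|\Delta\|.$$
By (2) and (7), $\|\Delta\|_1/(1+\|\Delta\|_1)\le C\lambda q$. Using (2) and (7) once more, we find a constant $c_0$ such that
$$\|\Delta\|_1\le C\lambda q,\qquad\|\Delta\|\le C\lambda\sqrt q\qquad(\lambda_*\le\lambda\le c_0/q).\tag{9}$$
Choose $c_*$ so that $\|\Delta\|<\beta_{min}/2$ at $\lambda=2\lambda_*$. Every relevant predictor is active there. It therefore suffices to count the predictors that are active somewhere on $[\lambda_*,\infty)$.

For two penalties $\mu\le\mu'$, (6) and the subgradient inequality give
$$4\|\eta_\mu-\eta_{\mu'}\|_n^2\le(\mu'z_{\mu'}-\mu z_\mu)'(\hat\beta_\mu-\hat\beta_{\mu'})\le(\mu'-\mu)(|\hat\beta_\mu|_1-|\hat\beta_{\mu'}|_1).$$
Let $W$ be the supremum of $\|\Delta\|_1$ over an interval $[\lambda,2\lambda]$. By (7) and the Schwarz inequality, any points $\mu_1\le\dots\le\mu_h$ of this interval satisfy
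$$\|\eta_{\mu_1}\|_n+\sum_i\|\eta_{\mu_{i+1}}-\eta_{\mu_i}\|_n\le C\sqrt{\lambda W}.$$

Let $I$ be a set of at most $k$ predictors, each active at one of these points. By (6), $\max_i|(X'\eta_{\mu_i})_j|/n\ge3\lambda/4$ for $j\in I$. The triangle inequality and (A3) give $\lambda\sqrt{|I|}\le C\sqrt{\lambda W}$, that is, $|I|\le CW/\lambda$. By (8) and (9) this bound is below $k$, so it applies to the set of all predictors active somewhere on the interval.

Sum over $\lambda=2^i\lambda_*$. At most $C\omega$ intervals lie below $c_0/q$, and each contributes at most $Cq$ by (9). By (8), the others contribute a geometric series with sum at most $Cq(b+1)$. □

**Remark 1** Assumptions (A1) and (A2) imply $b\le B\sqrt{(q+1)/C_1}$. The bound of Theorem 1 is therefore always $O(q^2)$. The bound of Theorem 2 is $O(q^{3/2})$ if $\omega=O(\sqrt q)$.

We now construct the example. The spurious predictors form groups $U_0,\dots,U_J$. The sum of the predictors in a group can imitate the signal, at the price of a very large error on rare rows. These rows keep $X'X$ well conditioned, but the logistic loss charges for the error only linearly. Each group also leaves a small residual that attracts the next group, which imitates the signal at half the price.

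Fix $\rho\in(0,1/6]$. Let $\varepsilon$ be small and suppose that
$$\varepsilon^{-5}\le b\le\varepsilon\sqrt q.$$
Until the end of the proof of Theorem 3, constants $C$ are absolute. The symbol $o(1)$ tends to zero with $\varepsilon$, uniformly in all other quantities.

Choose an even integer $m\in[\varepsilon^4q/2,\varepsilon^4q]$ and a power of two $r=2^J\in[\varepsilon^4b/2,\varepsilon^4b]$. For $0\le t\le J$ put
$$m_t=2^tm,\qquad d_t=\varepsilon b/m_t,\qquad K_0=m,\qquad K_t=rm_t\ \ (t\ge1),\qquad u_0=b/\sqrt q.$$
We shall use the consequences
$$u_0\le\varepsilon,\quad r\ge\frac1{2\varepsilon},\quad m\ge\frac1{2\varepsilon^8},\quad d_0\le2\varepsilon^2u_0^2,\quad d_J\ge\frac1{\varepsilon^3m},\quad\sum_tK_t=o(q^2).\tag{10}$$

Let $P\ge q^2$. Take disjoint sets of predictors $s_0,U_0,\dots,U_J$ with $|s_0|=q$ and $|U_t|=K_t$, and write $U=\bigcup_tU_t$. Divide each $U_t$ into ordered pairs. For $\beta\in\mathbb R^P$ define the linear forms
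$$T_t=\sum_{j\in U_t}\beta_j,\qquad\theta_t=\frac{T_t}{K_td_t},\qquad\alpha_0=0,\qquad\alpha_t=\frac{\theta_{t-1}}{\varepsilon m_t}\ \ (t\ge1),$$
$$u=\frac1{\sqrt q}\sum_{j\in s_0}\beta_j+u_0\sum_t\theta_t.$$
Let $\kappa_\pm=\sqrt{(1\pm\rho)/2}$. Define a vector $v=v(\beta)\in\mathbb R^P$ as follows.

- For $j\in s_0$, put $v_j=\beta_j-q^{-1}\sum_{i\in s_0}\beta_i$.
- For $j\notin s_0\cup U$, put $v_j=\beta_j$.
- For each pair $\pi=(j,j')$ of $U_t$, put
$$v_\pi^+=\kappa_+(\beta_j+\beta_{j'}-2T_t/K_t),\qquad v_\pi^-=\kappa_-(\beta_j-\beta_{j'}-2\alpha_t).$$

Let $\zeta$ be a vector of independent symmetric signs, and let $\pm$ be one more such sign. Define a random row $x\in\mathbb R^P$, without its intercept entry, by
$$x'\beta=\begin{cases}2\zeta'v&\text{with probability }1/4,\\ \pm2u&\text{with probability }1/4,\\ \pm2T_t&\text{with probability }1/(4K_t),\quad 0\le t\le J,\\ 0&\text{otherwise.}\end{cases}$$
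The last case has probability at least $1/4$. The true coefficients equal $b/q$ on $s_0$ and zero elsewhere, including the intercept. At $\beta_0$ we have $v=0$, $T_t=0$ and $u=u_0$.

**Lemma 2** *For small $\varepsilon$ we have $\|x\|_\infty\le8$ and $|x'\beta_0|\le2\varepsilon$. The matrix $\Sigma=Exx'$ has diagonal entries $1+o(1)$ and eigenvalues in $[1-\rho-o(1),1+\rho+o(1)]$.*

**Proof**

We have $\beta'\Sigma\beta=\|Q\beta\|^2$, where $Q\beta=(v,u,(T_t/\sqrt{K_t})_t)$. Write $Q=Q_0+Q_1$, where $Q_1$ collects the terms $-2\kappa_-\alpha_t$ in $v$ and the term $u_0\sum\theta_t$ in $u$.

For $\rho=0$ the map $Q_0$ is an isometry. In general its squared singular values therefore lie in $[1-\rho,1+\rho]$. Its squared column norms are $1$ or $1-\rho/K_t$.

Since $\theta_t^2\le\|\beta_{U_t}\|^2/(K_td_t^2)$ and $K_t/K_{t-1}\le2r$,
$$\|Q_1\|^2\le\sum_t\frac{u_0^2}{K_td_t^2}+\max_{t\ge1}\frac{K_t}{K_{t-1}(\varepsilon m_td_{t-1})^2}\le\frac{3m}{\varepsilon^2q}+\frac r{2\varepsilon^4b^2}=o(1).$$
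This proves the claims about $\Sigma$. If $\beta$ is a coordinate vector, then $|u|\le1$, $|T_t|\le1$ and $\|v\|_1\le3+r/(\varepsilon^2b)\le4$. This bounds the entries of $x$. Finally, $|x'\beta_0|\le2u_0$. □

Let $\bar L$ be the expected negative loglikelihood of one random row and its response. The law of $x$ is symmetric, so for fixed slopes $\bar L$ is an even convex function of the intercept. It is thus minimized at intercept zero. There, $F=4(\bar L-\bar L(\beta_0))$ equals
$$F(\beta)=\Psi(v)+\chi(u)+\sum_tK_t^{-1}\log\cosh T_t,\tag{11}$$
where
$$\Psi(v)=E\log\cosh(\zeta'v),\qquad\chi(u)=\log\cosh u-\log\cosh u_0-(u-u_0)\tanh u_0.$$
All terms of (11) are nonnegative and convex, and $F$ is coercive. Write $F(s)$ for its minimum over vectors supported on $s$.

Put $g=\nabla F(\beta)$, $\psi=\nabla\Psi(v)$ and $\Lambda=u_0(\tanh u_0-\tanh u)$. Differentiation gives
$$g_j=\psi_j-q^{-1}\sum_{i\in s_0}\psi_i-\Lambda/b\qquad(j\in s_0).\tag{12}$$
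For a pair $\pi=(j,j')$ of $U_t$ it gives
$$g_j=\kappa_+\psi_\pi^++\kappa_-\psi_\pi^-+\gamma_t,\qquad g_{j'}=\kappa_+\psi_\pi^+-\kappa_-\psi_\pi^-+\gamma_t,\tag{13}$$
where $\gamma_t$ is common to the whole group. Adding the same number to all coefficients in $U_t$ changes only $T_t$, $u$ and, through $\alpha_{t+1}$, the coordinates $v_\pi^-$ of the next group. Hence
$$\sum_{j\in U_t}g_j=\tanh T_t-\frac\Lambda{d_t}-\Gamma_{t+1},\qquad\Gamma_t=\frac1{2\varepsilon^2b}\sum_{(j,j')\text{ pair of }U_t}(g_j-g_{j'}),\tag{14}$$
with $\Gamma_{J+1}=0$.

**Lemma 3** *On the convex set $\mathcal R=\{F\le u_0^2/2\}$, which contains zero,*
$$\|v\|^2\le8F,\qquad(u-u_0)^2\le4F,\tag{15}$$
*and for any two coordinates $i,i'$ of $v$,*
$$\psi_i=(1+o(1))v_i,\qquad\psi_i-\psi_{i'}=(1+o(1))(v_i-v_{i'}).\tag{16}$$
*Let $s\subseteq U$, let $j\notin s$, and evaluate $g$ at the minimizer of $F$ in $s$. Then*
$$F(s)-F(s\cup\{j\})\ge(1-o(1))g_j^2/2.\tag{17}$$
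*Suppose further that either $j\notin U$, or the pair of $j$ is one of at least $m/2$ pairs of its group that are disjoint from $s$. Then also*
$$F(s)-F(s\cup\{j\})\le(1+o(1))g_j^2/2.\tag{18}$$

**Proof**

We have $1-a^2\le\cosh^{-2}a\le1$ and $E(\zeta'z)^2(\zeta'v)^2\le3\|z\|^2\|v\|^2$. So the eigenvalues of $\nabla^2\Psi(v)$ lie in $[1-3\|v\|^2,1]$, and $\Psi(v)\ge\|v\|^2/8$ for $\|v\|\le1/2$. Similarly, $\chi(u)\ge(u-u_0)^2/4$ for $|u|\le1/2$, and $F(0)=\chi(0)\le u_0^2/2$. By convexity, $\|v\|$ and $|u|$ stay below $1/2$ on $\mathcal R$. This proves (15), and it shows that $\nabla^2\Psi=I+o(1)$ on the ball of radius $2u_0$.

Let $\tilde v$ be obtained from $v$ by changing one sign or exchanging two coordinates. Then
$$(\nabla\Psi(v)-\nabla\Psi(\tilde v))'(v-\tilde v)=(1+o(1))\|v-\tilde v\|^2.$$
Since $\Psi$ is invariant under these operations, (16) follows.

Inequality (17) follows from $\partial_j^2F\le\Sigma_{jj}$. For (18), let $h$ be the minimizer in $s\cup\{j\}$ minus the minimizer in $s$. Both minimizers lie in $\mathcal R$, so
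$$F(s\cup\{j\})\ge F(s)+g_jh_j+(1-o(1))\|v(h)\|^2/2.$$
If $j\notin U$, then $\|v(h)\|^2\ge(1-1/q)h_j^2$. In the other case, consider the pairs of the group that are disjoint from $s$. The vectors $(v_\pi^+(h),v_\pi^-(h))$ coincide for all of them except the pair of $j$, whose vector is shifted by length $|h_j|$. Thus $\|v(h)\|^2\ge(1-2/m)h_j^2$. Minimizing over $h_j$ gives (18). □

Call a model $s$ *admissible at stage $t$* if
$$s=U_0\cup\dots\cup U_{t-1}\cup V,\qquad V\subsetneq U_t,$$
and either $|U_t\setminus V|\le m_t$, or $V$ splits at most one pair. The empty model is admissible at stage 0. The next lemma shows that forward search for $F$ cannot leave the admissible models until it has selected all of $U$.

**Lemma 4** *Let $\varepsilon$ be small enough in terms of $\rho$, and let $s$ be admissible. If $s\cup\{j\}$ is neither admissible nor equal to $U$, then*
$$F(s\cup\{j\})\ge\min_{i\notin s}F(s\cup\{i\})+\frac{\rho}{8m_J^2}.$$

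**Proof**

Let $t$ be the stage of $s$, and evaluate everything at the minimizer of $F$ in $s$. This point lies in $\mathcal R$, and $g$ vanishes on $s$. Put
$$G=\max_{i\in U_t}|g_i|,\qquad H=m_tG.$$

*Step 1: the previous group carries the signal.* Let $t\ge1$. The vector equal to $d_{t-1}$ on $U_{t-1}$ and zero elsewhere has $u=u_0$ and $\|v\|^2\le K_t/(\varepsilon m_t)^2\le\varepsilon d_t$. Comparing with it gives
$$F(s)\le(2+\varepsilon)d_t.\tag{19}$$
Use $\log\cosh T\ge|T|-1$ and $\sum_i1/K_i\le2/m=o(d_t)$ in (11), and then use (15) and (10). This gives
$$\sum_{i\le t}2^{t-i}|\theta_i|\le2+o(1),\qquad\sum_{i\le t}\theta_i=1+o(1).$$
The weights for $i<t-1$ are at least 4. Therefore
$$\theta_t=o(1)\quad\text{implies}\quad\theta_{t-1}=1+o(1).\tag{20}$$
We also have $|\theta_i|\le3$ for all $i$. For $t=0$, this last bound follows directly from (15).

*Step 2: the sum of the gradients in $U_t$.* No member of $U_{t+1}$ is selected, so (13) and (16) give
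$$|\Gamma_{t+1}|\le CK_{t+1}|\alpha_{t+1}|/(\varepsilon^2b)\le C\varepsilon$$
for $t<J$. For $t\ge1$, the Schwarz inequality with (15), (16) and (19) gives
$$|\Gamma_t|\le C\sqrt{K_td_t}/(\varepsilon^2b)\le C\sqrt\varepsilon.$$
Apply (14) to $U_t$ and, if $t\ge1$, to the fully selected group $U_{t-1}$:
$$\sum_{i\in U_t}g_i=\tanh T_t-\frac\Lambda{d_t}+o(1),\qquad\frac\Lambda{d_t}=2\tanh T_{t-1}+o(1)\quad(t\ge1).\tag{21}$$
In particular $|\Lambda|\le d_t(H+3)$. For $t=0$ this follows from the first equation, since $K_0=m_0$.

*Step 3: gradients outside $U_t$.* By (13) and (16), all pairs of $U_t$ satisfy $|v_\pi^-|\le CG$ and $|v_\pi^+-v_{\pi'}^+|\le CG$. The $v_\pi^+$ sum to zero, so $|v_\pi^+|\le CG$ as well. Some pair contains an unselected predictor, whose coefficient is zero. Solving for that coefficient in the definition of $v_\pi^\pm$ gives $d_t|\theta_t|\le CG+|\alpha_t|$. Hence
$$|\theta_t|\le C\varepsilon^3(H+1).\tag{22}$$

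On $s_0$ we have $v=0$, so the gradients there have magnitude $|\Lambda|/b$. Outside $s_0\cup U$ they vanish. In a group $U_i$ with $i>t$ we have $v_\pi^+=0$, $T_i=0$ and $\Gamma_{i+1}=0$. By (13) and (14), the gradients in that group have magnitude at most $C|\alpha_i|+|\Lambda|/(\varepsilon br)$. Using (10) and (22), we conclude that
$$|g_i|\le C\varepsilon(H+1)/m_t\qquad(i\notin U_t).\tag{23}$$

*Step 4: the case $|U_t\setminus V|\le m_t$.* We claim that $H\ge1/2$. Otherwise (22) gives $\theta_t=o(1)$. If $t\ge1$, then (20) gives $T_{t-1}\ge\varepsilon b/2$, and so $\Lambda/d_t=2+o(1)$. If $t=0$, then $u=o(u_0)$, and so $\Lambda=(1+o(1))u_0^2\ge3d_0$.

In both cases (21) gives $|\sum_{U_t}g_i|\ge1-o(1)$. This sum has at most $m_t$ nonzero terms, which contradicts $H<1/2$.

*Step 5: the case $|U_t\setminus V|>m_t$.* Now $t\ge1$, at most one pair is split, and at least $m_t/2$ pairs of $U_t$ are disjoint from $s$. The latter pairs share one gradient vector $(g_+,g_-)$, and by (13) and (16),
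$$g_+-g_-=-2(1-\rho)(1+o(1))\alpha_t.\tag{24}$$

Suppose that a pair $(i,i')$ is split, say with $i\in s$; the other case is symmetric. Its coordinates $v^\pm$ exceed those of an unselected pair by $\kappa_\pm\beta_i$. So (13) and (16) give
$$0=g_i=g_++(1+o(1))\beta_i,\qquad g_{i'}=g_-+(\rho+o(1))\beta_i.$$
Therefore
$$g_{i'}=g_--(\rho+o(1))g_+.\tag{25}$$

By (21), $|\sum_{U_t}g_i|\le5$. By (24), $|g_+-g_-|\le C/(\varepsilon m_t)\le1$. A split pair thus contributes at most $|g_++g_-|+1$ to the sum, and it follows that $|g_++g_-|\le C/m_t$.

Consequently $H\le C/\varepsilon$. Then (22) and (20) give $\theta_{t-1}=1+o(1)$, and so
$$g_\pm=\mp\frac{1-\rho+o(1)}{\varepsilon m_t}.$$
Again $H\ge1/2$. Moreover, if a pair is split, then (25) shows that $G=(1+\rho+o(1))|g_\pm|$.

*Step 6: conclusion.* By (17), some predictor of $U_t$ lowers $F$ by at least $(1-o(1))G^2/2$. A predictor $j$ as in the statement is of one of two kinds.

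- It lies outside $U_t$. By (18), (23) and $H\ge1/2$, it lowers $F$ by $o(G^2)$.
- It splits a second pair in the situation of Step 5. By (18), it lowers $F$ by at most $(1+o(1))G^2/(2(1+\rho)^2)$.

For small $\varepsilon$ the shortfall in either case is at least $\rho G^2/2\ge\rho/(8m_J^2)$. □

**Theorem 3** *For every $\delta\in(0,1/2]$ there is $c_\delta>0$ with the following property. Suppose that*
$$1/c_\delta\le b\le c_\delta\sqrt q,\qquad P\ge q^2,\qquad n\ge c_\delta^{-1}q^{10}\log P,$$
*and let $\beta_0$ have zero intercept and $q$ nonzero coefficients, all equal to $b/q$. Then there is a deterministic design satisfying (A1)–(A4) with*
$$M=8,\qquad B=\delta,\qquad C_1=1-\delta,\qquad C_2=1+\delta,\qquad k=\lfloor c_\delta\sqrt{n/\log P}\rfloor\ge q^4,$$
*for which, with probability at least $1-1/P$, both of the following hold.*

*(i) The first $\lceil c_\delta qb^2\rceil$ steps of forward search select only spurious predictors.*

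*(ii) At least $c_\delta qb$ spurious predictors enter the LASSO path strictly before every relevant predictor.*

**Proof**

Take $\rho=\delta/3$. We choose $\varepsilon$ small in terms of $\rho$, and then $c_\delta$ small in terms of $\varepsilon$ and $A$.

*Choice of the design.* Draw $n$ independent rows from the law above, add the intercept, and draw the responses. Let
$$Z=\sup_{\|\beta\|_1\le q^2}|L(\beta)-\bar L(\beta)|.$$
The loss is 1-Lipschitz in the linear predictor and equals $\log2$ at zero. Symmetrization and the contraction principle [13] give
$$EZ\le4q^2E\max_j\Big|\frac1n\sum_i\epsilon_ix_{ij}\Big|\le Cq^2\sqrt{\log P/n},$$
where the $\epsilon_i$ are independent symmetric signs. Changing one observation changes $Z$ by at most $16q^2/n$. By the bounded differences inequality [13], the event
$$Z\le q^{-3}\tag{26}$$
has probability at least $1-P^{-2}$.

By Markov's inequality, the designs for which (26) has conditional probability at least $1-1/P$ form a set of probability at least $1-1/P$. By Hoeffding's inequality, with probability at least $1/2$ every entry of $X'X/n$ is within $C\sqrt{\log P/n}$ of its mean. Fix a design with both properties.

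Lemma 2 and $Ex=0$ give (A1)–(A3), because the error in a $k\times k$ submatrix has norm at most $Cc_\delta$. Since $q\ge c_\delta^{-4}$, we have $k\ge q^4\ge\beta_{min}^{-2}$, and (A4) follows. From now on assume (26).

*Proof of (i).* Let $s$ consist of a subset of $U$ and at most one further predictor. If $\beta$ belongs to this model and $\|\beta\|_1=q^2$, then $\beta-\beta_0$ has $o(q^2)$ nonzero coordinates. Inequality (2) holds equally with expectations in place of averages, and it gives $\bar L(\beta)>2$. By (26), $L(\beta)>1$.

Both functions are convex and equal $\log2$ at zero, so both attain their minima over $s$ inside the ball. Hence
$$|4(L(s)-\bar L(\beta_0))-F(s)|\le4q^{-3}.$$
Since $m_J=rm\le\varepsilon^9q^{3/2}$, the gap in Lemma 4 exceeds $8q^{-3}$. By induction, forward search passes through admissible models until it reaches $U$. Finally, $|U|\ge r^2m\ge\varepsilon^{12}qb^2/8$.

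*Proof of (ii).* The second derivatives of $L$ and $\bar L$ are bounded by an absolute constant. Difference quotients with step $q^{-3/2}$ and (26) therefore give
$$\|\nabla L(\beta)-\nabla\bar L(\beta)\|_\infty\le Cq^{-3/2}\qquad(\|\beta\|_1\le q^2-1).\tag{27}$$
At $\beta=0$ this shows that the mean response is $1/2+o(1)$.

Let $\hat\beta$ be a LASSO solution with $\nu=4\lambda\ge1/(2m)$. Comparison with zero gives $|\hat\beta|_1\le8m\le q$. The equation for the intercept $\mu$ then gives $|\mu|\le8q+1$, so (27) applies at $\hat\beta$. The law of $x$ is symmetric and has mass at least $1/4$ at zero, so $|\partial_0\bar L(\hat\beta)|\ge|p(\mu)-1/2|/4$. Thus $|\mu|\le Cq^{-3/2}$.

Let $\beta$ be the vector of slopes of $\hat\beta$, and let $g=\nabla F(\beta)$. The optimality condition becomes
$$\|g+\nu z\|_\infty\le Cq^{-3/2}=o(\nu)\qquad\text{for some }z\in\partial|\beta|_1.\tag{28}$$
In particular $\|g\|_\infty\le2\nu$. By (14) with $t=0$,
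$$|\Lambda|/d_0\le2m\nu+1+2\varepsilon^2m\nu\le5m\nu,\qquad\text{so}\qquad|\Lambda|/b\le5\varepsilon\nu.$$

Suppose that some relevant coefficient is positive, and let $\beta_j$ be the largest one. Since $\Psi$ is convex and symmetric, $\psi_j\ge\psi_i$ for all $i\in s_0$. By (12), $g_j\ge-5\varepsilon\nu$, which contradicts (28) because $z_j=1$. Negative coefficients are excluded in the same way. Hence every relevant predictor has entry time at most $1/(8m)$.

Now take $\lambda=1/(4m)$, so that $\nu=1/m$. Compare $\hat\beta$ with the vector equal to $d_0$ on $U_0$ and zero elsewhere. By the calculation leading to (19) and by (26),
$$F(\beta)+|\beta|_1/m\le4d_0.$$
Thus $\beta\in\mathcal R$, $|\beta|_1\le4\varepsilon b$, and $u=(1+o(1))u_0$ by (15) and (10). Since
$$\frac u{u_0}=\theta_0+\frac1b\sum_{j\in s_0}\beta_j+\frac1{\varepsilon br}\sum_{t\ge1}T_t,$$
we obtain $\theta_0=1+o(1)$.

If both coefficients of a pair $(j,j')$ of $U_1$ were zero, then as in (24) we would have $|g_j-g_{j'}|=(1-\rho+o(1))\nu/\varepsilon$. This contradicts (28). So each of the $rm\ge\varepsilon^8qb/4$ pairs of $U_1$ contains a predictor with entry time at least $1/(4m)$. □

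**Corollary 1** *Fix $\delta\in(0,1/2]$ and let $q$ be large. Take $n,P,k,M,B,C_1,C_2$ as in Theorem 3, and consider all designs and coefficient vectors with $q$ relevant predictors that satisfy (A1)–(A4). The largest $(1-1/P)$-quantile of $\tau_F$ over this class is of exact order $q^2$. Over the subclass with $\omega\le\sqrt q$, the largest such quantile of $\tau_L$ is of exact order $q^{3/2}$.*

**Proof**

The upper bounds follow from Theorems 1 and 2 and Remark 1. For the lower bounds take $b=c_\delta\sqrt q$ in Theorem 3, where $\omega\le\log(2+q)$. □

**Remark 2** The dependence on $b$ is also sharp. Within the range of Theorem 3, the example attains the order in Theorem 1 whenever $b^2\ge\log q$. It attains the order in Theorem 2 whenever $b\ge\log q$.

## 4 Discussion of the assumptions

The conditions of [1] involve the factor $\exp(N\|\beta_0\|)$, where $N$ is the largest norm of a row restricted to the true model. Under (A1) and (A2),
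$$C_1(q+1)\le N^2\le M^2(q+1),$$
so $b\le N\|\beta_0\|/\sqrt{C_1}$. In Theorem 3, $b$ and $N\|\beta_0\|$ have the same order. Thus, when the success probabilities are bounded away from 0 and 1, the quantity $N\|\beta_0\|$ affects the search lengths only polynomially. It cannot be removed from them.

The failure in Theorem 3 is due to the searches and not to the criterion. The following argument, in the manner of [1], shows this. We do not optimize the range of penalties.

**Lemma 5** *Assume (A1), (A2), (A4) and $q\le k_n\le k-q-1$. For suitable constants $c$ and $C$, if*
$$Cq\log P\le a_n\le cn\beta_{min}\min(\beta_{min},1/q),\tag{29}$$
*then on $\mathcal E$ the model $s_0$ is the unique minimizer of GIC over $|s|\le k_n$.*

**Proof**

Recall that $L(s_0)\le L(\beta_0)$. If $s\not\supseteq s_0$ and $|s|\ge q$, then (3) gives $L(s)>L(\beta_0)$, which suffices.

If $|s|<q$, let $h=|s_0\setminus s|\ge q-|s|$. Then (3) with $k'=2q$ gives
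$$L(s)-L(\beta_0)\ge ch\beta_{min}\min(\beta_{min},1/q),$$
and the upper bound in (29) applies.

If $s\supsetneq s_0$, put $k'=|s|+1\le3q(|s|-q)$. By (1) and (2),
$$L(s)-L(\beta_0)\ge\inf_{a\ge0}\big\{c\min(a^2,a/\sqrt{k'})-\|\xi\|_\infty\sqrt{k'}\,a\big\}\ge-Ck'\frac{\log P}n,$$
and the lower bound in (29) applies. □

In Theorem 3 the range (29) is nonempty, so exhaustive minimization finds $s_0$ with probability at least $1-1/P$. By contrast, on the event of that theorem, every model on the forward path and every initial segment of the LASSO ranking has at least $q$ false positives and false negatives in total. The example is not computationally hard. At $\lambda=2\lambda_*$ in the proof of Theorem 2, ranking the LASSO coefficients by magnitude, as in [14], puts $s_0$ first.

Part (i) of Theorem 3 holds for every $\delta>0$, but it does not extend to exactly orthogonal designs.

**Corollary 2** *Under the assumptions of Theorem 1, if $X'X=nI$, then $\tau_F\le Cq(b+\omega)$ on $\mathcal E$.*

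**Proof**

Use the notation of the proof of Theorem 1, with $t<\tau_F$. Let $\Delta=\hat\beta(s^{(t)})-\beta_0$. Let $z$ be the sign vector of $\beta_0$ on $s_0\setminus s^{(t)}$, extended by zeros. Then
$$w_t=|(X\Delta)'Xz|/n,\qquad\|Xz\|_n\le\sqrt q,\qquad\|Xz\|_\infty\le Mq.$$
Split the rows according to whether $|x_i'\Delta|\le1$. By (2),
$$w_t\le C\big(\sqrt{qD(\Delta)}+qD(\Delta)\big).$$
With (3), this improves (4) to $e_t\ge c\min(w_t^2,w_t)/q$. Interval $i$ now has at most $Cq(1+2^{-i}b)$ elements, and there are at most $C(b+\omega)$ nonempty intervals. Summing gives the claim. □

We do not claim that the terms involving $\omega$, or the sample size $q^{10}\log P$ in Theorem 3, are optimal. Part (i) of that theorem concerns forward search over all predictors, whereas [1] runs it after LASSO screening. Part (ii) shows that such screening can discard every relevant predictor unless it retains order $qb$ predictors. Both are worst-case statements and do not describe the Gaussian designs simulated in [1].
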